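# On the Speed of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast play converges when both players in a constant-sum game follow Erev and Roth's reinforcement rule. In almost every game without a pure equilibrium, whatever its size, the distance from equilibrium after $n$ stages is almost surely of exact order $1/\sqrt{\ln n}$, and average payoffs oscillate about the value with amplitude of order $1/\ln n$. The constants are non-random and are given by the singular values of a weighted payoff matrix. Every 2×2 game with a unique, mixed equilibrium is covered. A lower bound, with a best possible constant, holds in every constant-sum game in which equilibrium play can yield a random payoff.

JEL Classification Numbers: C72, D83

Keywords: reinforcement learning, constant-sum games, rates of convergence

## 1. Introduction

This paper is about the speed of learning in the model of Roth and Erev (1995) and Erev and Roth (1998), where a player chooses each action with probability proportional to the total payoff it has earned.

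The starting point is Theorems 10–12 of Beggs (2002). He proves that if both players in a constant-sum game use the rule, average payoffs converge to the value. Strategies converge too if the equilibrium is unique and either it is pure or the game is 2×2. These theorems give no rate. He observes that the usual rate results of stochastic approximation fail at a mixed equilibrium, because the linearised dynamic has purely imaginary eigenvalues, and he suggests that convergence is very slow.

Here the rate is found exactly, in games of any size. Distance from equilibrium is measured by a weighted relative entropy $D(n)$. Near a mixed equilibrium, play is a superposition of oscillations whose frequencies $\omega_1\ge\dots\ge\omega_r$ can be computed from the payoff matrix. It is shown that in almost every constant-sum game without a pure equilibrium,
$$D(n)\ln n\longrightarrow\sum_{k=1}^r\Big(8+\frac{2}{\omega_k^2}\Big)$$
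with probability 1, whatever the initial reinforcements. Exact constants are also found for average payoffs and empirical frequencies.

A lower bound is proved with no assumption of genericity or uniqueness. If some equilibrium gives a random payoff, then $\liminf D(n)\ln n>10$ almost surely, and 10 cannot be replaced by a larger number.

Other work on the model has concentrated on where play can end up. Laslier, Topol and Walliser (2001) prove that strict equilibria are reached with positive probability. Hopkins and Posch (2005) exclude convergence to rest points, including those on the boundary, which are unstable under the Maynard Smith replicator dynamic. Posch (1997) finds cycling under a normalised version of the rule. These results do not give a rate at a mixed equilibrium. For algorithms designed for the purpose, using the same information, Fiegel et al. (2025) show that the optimal rate is $n^{-1/4}$. The Erev and Roth rule is slower than any power of $n$.

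The main difficulty is that the mean dynamic has exceptional solutions along which some or all of the oscillations die out early. One must show that the random process almost never follows them. The theorems of Pemantle (1990) and Brandière and Duflo (1996) on avoiding traps require an eigenvalue with positive real part, and there is none here. The proof retains their idea that noise of order $n^{-1/2}$ is still to come at stage $n$. It applies this to two independent continuations of the same history, which are compared by the Lyapounov–Perron method of invariant manifold theory. The proof also uses Beggs's Lyapounov function and the Hamiltonian form of the replicator dynamic described by Hofbauer (1996).

Section 2 sets out the model. Section 3 gives the general lower bound and Section 4 the exact rates. Section 5 discusses examples and the limits of the results. Proofs are in the Appendix.

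## 2. The Learning Model

Each player has finitely many actions. If player 1 chooses $i$ and player 2 chooses $j$, they receive $\alpha_{ij}>0$ and $\beta_{ij}>0$. Units are chosen so that $\alpha_{ij}+\beta_{ij}=1$. The values of the game to the two players are $v$ and $w=1-v$, and $M$ is the matrix $(\alpha_{ij}-v)$.

After stage $n$ the reinforcements are $A_i(n)$ and $B_j(n)$, with totals $A(n)$ and $B(n)$. Their initial values are arbitrary positive numbers. At stage $n+1$ the players choose independently, with probabilities
$$p_i(n)=A_i(n)/A(n),\qquad q_j(n)=B_j(n)/B(n).$$
Each then adds the payoff received to the reinforcement of the action used. The history up to stage $n$ is denoted by $\mathcal F_n$.

Put $N_n=A(n)+B(n)=N_0+n$, and let
$$a=A/N,\qquad b=1-a,\qquad x=a-v.$$
Player 1's average payoff is $a(n)+O(1/n)$. The state $z=(p,q,x)$ stays in a compact convex set on which $a$ and $b$ are bounded away from zero.

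Time is measured by $t_n=\ln N_n$, and $z(t)$ is the state after stage $n$ when $t_n\le t<t_{n+1}$. With $\pi=pMq$, the mean dynamic $\dot z=F(z)$ is
$$\dot p_i=\frac{p_i\big((Mq)_i-\pi\big)}{v+x},\qquad \dot q_j=-\frac{q_j\big((pM)_j-\pi\big)}{w-x},\qquad \dot x=-x+\pi. \tag{1}$$
For a function $f$ of the state, $\dot f$ is its derivative along (1). The first lemma is a standard estimate of the noise (compare Benaïm (1999)).

**Lemma 1** *For each smooth $f$ there is a process $W_f$ such that $f(z(t))-W_f(t)$ is Lipschitz in $t$, with derivative $\dot f(z(t))$ almost everywhere, and for some constant $C$*
$$E\Big(\sup_{t\ge t_n}e^{2(t-t_n)/3}|W_f(t)|^2\,\Big|\,\mathcal F_n\Big)\le C/n\qquad(n\ge1).$$
*In particular $W_f(t)=O(e^{-t/3})$ almost surely.*

Logarithms are not smooth at the boundary. They are handled by the counting argument in the proof of Theorem 7 of Beggs (2002).

**Lemma 2** *With probability 1, for all $i$ and $j$, the following have finite limits:*
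$$\ln A_i(n)-\int_{t_0}^{t_n}\frac{v+(Mq)_i}{a}\,dt,\qquad \ln B_j(n)-\int_{t_0}^{t_n}\frac{w-(pM)_j}{b}\,dt.$$

Let $(p^*,q^*)$ be an equilibrium with supports $I$ and $J$. The corresponding *equilibrium state* $z^*=(p^*,q^*,0)$ is a rest point of (1). Define
$$D=\frac1w\sum_{i\in I}p_i^*\ln\frac{p_i^*}{p_i}+\frac1v\sum_{j\in J}q_j^*\ln\frac{q_j^*}{q_j},\qquad g=p^*Mq-pMq^*. \tag{2}$$
Both are non-negative, and $D\to0$ exactly when play converges to $(p^*,q^*)$. The next lemma is essentially Beggs's Lemma 6 and Theorem 10.

**Lemma 3** *With probability 1, $x\to0$ and, for all equilibria simultaneously, $g\to0$ and $D$ has a finite limit.*

Call an action *essential* if some equilibrium uses it. By Lemma 3, the probabilities of essential actions are almost surely bounded away from zero.

## 3. Rates of Convergence: General Results

### 3.1 Frequencies

Fix an equilibrium and form the matrix
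$$\Omega_{ij}=\sqrt{\frac{p_i^*q_j^*}{vw}}\,(\alpha_{ij}-v),\qquad i\in I,\ j\in J.$$
Its non-zero singular values $\omega_1\ge\dots\ge\omega_r$ will be called the *frequencies* of the equilibrium. Set
$$c_k=8+\frac2{\omega_k^2}. \tag{3}$$
The sum $\sum_k\omega_k^2$ is the variance of player 1's equilibrium payoff divided by $vw$. That payoff lies in $(0,1)$ and has mean $v$, so
$$\sum_k\omega_k^2<1,\qquad 10<c_1\le\dots\le c_r. \tag{4}$$

Let $\phi_k$ and $\psi_k$ be orthonormal left and right singular vectors of $\Omega$. They are orthogonal to $(\sqrt{p_i^*})$ and $(\sqrt{q_j^*})$ respectively. With $\mathrm i=\sqrt{-1}$, define the $k$th *mode* by
$$\xi_k=\sum_{j\in J}\psi_{kj}\frac{q_j-q_j^*}{\sqrt{2vq_j^*}}+\mathrm i\sum_{i\in I}\phi_{ki}\frac{p_i-p_i^*}{\sqrt{2wp_i^*}}.$$
Let $u=(u_h)$ list the probabilities of the actions outside $I$ and $J$. Put $\lambda_h=-(Mq^*)_h/v$ for such an action of player 1, and $\lambda_h=(p^*M)_h/w$ for one of player 2. The linearisation of (1) at $z^*$ gives
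$$\dot\xi_k=\mathrm i\omega_k\xi_k+(\text{a linear function of }u),\qquad \dot u_h=-\lambda_hu_h. \tag{5}$$

To first order, then, the modes rotate without shrinking. The damping is of higher order: from (1),
$$\dot D=-\frac{x\pi}{vwab}-\frac{p^*Mq}{wa}+\frac{pMq^*}{vb}. \tag{6}$$
Define the quadratic forms
$$P(\xi)=vw\sum_k\omega_k\operatorname{Im}\xi_k^2,\qquad Q(\xi)=vw\sum_k\omega_k\operatorname{Im}\frac{\xi_k^2}{1+2\mathrm i\omega_k}. \tag{7}$$
When $u=0$ one has $\pi=P$. Under the rotation $\dot\xi_k=\mathrm i\omega_k\xi_k$ one has $\dot Q=-Q+P$, which is the equation obeyed by $x$. One therefore expects $x$ to track $Q$. Then $\dot D$ is of order $D^2$, which suggests that $D$ is of order $1/t$.

### 3.2 A Lower Bound

This reasoning breaks down if the modes are as small as the noise or the vanishing actions. The following lemma is the tool for excluding that possibility. A *realisation* is an infinite sequence of action pairs, and a prime marks the second of two realisations.

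**Lemma 4** *Fix an equilibrium state $z^*$ and one of its modes $k$. Let $\Phi$ be a smooth vector-valued function. Let $f$ be a smooth function equal to $\xi_k$ plus a linear function of $u$ plus $O(|z-z^*|^2)$. Put*
$$Z_n=e^{-\mathrm i\omega_kt_n}W_f(t_n)-\mathrm i\omega_k\int_{t_n}^\infty e^{-\mathrm i\omega_kt}W_f(t)\,dt,\qquad \nu(t)=n^{-1/2}e^{-(t-t_n)/3}.$$
*There are $\mu>0$ and a neighbourhood $\mathcal N$ of $z^*$ with the following property. Let $\mathcal E$ be any event of positive probability on which the state eventually remains in $\mathcal N$. Then for arbitrarily large $n$ there are two realisations in $\mathcal E$ which agree up to stage $n$ and satisfy*
$$|W_\Phi(t)|,\ |W'_\Phi(t)|\le\nu(t)/\mu\quad(t\ge t_n),\qquad |Z_n-Z_n'|\ge\mu n^{-1/2}. \tag{8}$$

The quantity $Z_n$ is the cumulative effect on mode $k$ of the noise after stage $n$. For the mode to die out early, this noise would have to cancel its current value almost exactly. By (8) it cannot do so in both realisations.

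**Condition E** *There are essential actions $i$ and $j$ with $\alpha_{ij}\ne v$.*

Equivalently, the payoff in some equilibrium has positive variance.

**Lemma 5** *Under Condition E, there is probability zero that $|z(t)-z_\infty|=O(e^{-\gamma t})$ for some equilibrium state $z_\infty$ and some $\gamma>0$.*

Averaging (6) now gives the lower bound.

**Theorem 1** *Suppose Condition E holds. With probability 1 the following is true of every equilibrium. Either $D(n)$ has a positive limit, or play converges to that equilibrium, $r\ge1$, and*
$$\liminf_{n\to\infty}D(n)\ln n\ge c_1>10,\qquad \limsup_{n\to\infty}|a(n)-v|\ln n\ge vw\sqrt{c_1}.$$

## 4. Games with a Unique Equilibrium

### 4.1 Upper Bounds

The following facts are due to Bohnenblust, Karlin and Shapley (1950). Recall that the value is positive.

**Result A** *If the equilibrium is unique, then $|I|=|J|$, the matrix $(\alpha_{ij})_{I\times J}$ is non-singular, and no action outside the supports is a best reply. The games with a unique equilibrium form an open dense set.*

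In such a game $r=|I|-1$ and every $\lambda_h$ is positive. Condition E holds unless the equilibrium is pure.

**Theorem 2** *Suppose the equilibrium is unique. Almost surely on the event that play converges to it:*

*(a) for each action $h$ outside the supports, $n^{\lambda_h}u_h(n)$ has a finite positive limit;*

*(b) if $r\ge1$ and the frequencies are distinct, then $\limsup D(n)\ln n\le c_1+\dots+c_r$.*

Part (a) is the analogue of the power laws known for a single urn (see Janson (2006)). If the equilibrium is pure, then $g\to0$ forces convergence, so (a) gives the exact rate in Beggs's Theorem 11.

### 4.2 Exact Rates

When $r=1$ the bounds in Theorems 1 and 2 coincide. For larger $r$ the question is how many modes survive. Under the following condition all of them do.

**Condition N** *$\sum_km_k\omega_k\ne0$ for all integers $m_1,\dots,m_r$ with $1\le\sum_k|m_k|\le4$.*

This implies that the frequencies are distinct. Write $O_d$ for a function analytic near $z^*$ whose Taylor series has no terms of degree less than $d$.

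**Lemma 6** *Suppose the equilibrium is unique, $r\ge1$ and Condition N holds. There are analytic coordinates $(\zeta_1,\dots,\zeta_r,s)$ centred at $z^*$ in which (1) becomes*
$$\dot\zeta_k=\zeta_k\Big(\mathrm i\omega_k-\frac{|\zeta_k|^2}{2c_k}+\mathrm i\sum_\ell\tau_{k\ell}|\zeta_\ell|^2\Big)+O_4,\qquad \dot s=Ss+O_2. \tag{9}$$
*The $\tau_{k\ell}$ are real, the eigenvalues of $S$ are negative, and $\zeta_k$ equals $\xi_k$ plus a linear function of $u$ plus $O_2$.*

To leading order, each mode affects the phases of the others but not their amplitudes. It follows that $t|\zeta_k|^2$ tends to either $0$ or $c_k$. A second application of Lemma 4 excludes $0$.

**Theorem 3** *Suppose the equilibrium is unique, $r\ge1$ and Condition N holds. Almost surely on the event that play converges to the equilibrium,*
$$|\xi_k(n)|^2\ln n\to c_k\quad\text{for every }k,\qquad D(n)\ln n\to\sum_kc_k. \tag{10}$$

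**Corollary** *Under the same hypotheses and on the same event, the value $\hat D(n)$ of $D$ at the empirical frequencies of play satisfies*
$$\hat D(n)\ln n\to\sum_k\frac{c_k}{1+\omega_k^2}. \tag{11}$$
*If the $\omega_k$ are linearly independent over the rationals, then also*
$$\limsup_{n\to\infty}\,(a(n)-v)\ln n=-\liminf_{n\to\infty}\,(a(n)-v)\ln n=vw\sum_k\sqrt{2c_k}. \tag{12}$$

### 4.3 Almost All Games

It remains to remove the conditioning on convergence.

**Condition G** *The equilibrium is unique, and either (i) $r=1$, or (ii) $r\ge2$ and each of the two lists $(\omega_1,\dots,\omega_r)$ and $\big((vp_i^*)_{i\in I},(wq_j^*)_{j\in J}\big)$ is linearly independent over the rationals.*

**Theorem 4** *Under Condition G, (10), (11) and (12) hold with probability 1, for any initial reinforcements. Condition G holds in every 2×2 constant-sum game whose equilibrium is unique and mixed. For any numbers of actions, it holds in Lebesgue-almost every constant-sum game without a pure equilibrium.*

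In these games the Euclidean distance of $(p(n),q(n))$ from equilibrium therefore eventually lies between two positive, non-random multiples of $1/\sqrt{\ln n}$.

## 5. Discussion

**(a) Matching Pennies**

When $r=1$, the constant is $c_1=8+2vw/\sigma^2$, where $\sigma^2$ is the variance of the equilibrium payoff. In the Matching Pennies game simulated by Beggs, with payoffs 1 and 2, this gives $\omega_1=1/3$ and $c_1=26$. Hence, almost surely,
$$\Big[\big(p_1(n)-\tfrac12\big)^2+\big(q_1(n)-\tfrac12\big)^2\Big]\ln n\to\frac{13}2 .$$
His second example, with payoffs 0.1 and 2, has $\omega_1=19/21$ and $c_1\approx10.44$. This accords with the faster convergence he reports for it.

With payoffs $\eta$ and $1-\eta$, where $\eta<1/2$, one has $\omega_1=1-2\eta$. Letting $\eta\to0$ shows that the number 10 in Theorem 1 is best possible.

**(b) Size of the Game and Reference Points**

By (4) and the Cauchy–Schwarz inequality, $\sum_kc_k>8r+2r^2$. The limit in (10) thus grows at least quadratically with the size of the support.

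Adding a positive constant to both players' payoffs leaves the equilibrium unchanged. After renormalisation it lowers every frequency, and so raises every $c_k$. No choice of reference point that keeps payoffs positive escapes Theorem 1.

**(c) Exceptional Games**

If the frequencies are distinct but Condition N fails, Theorems 1 and 2 give the order of convergence but not the constant. If frequencies coincide, no upper bound on $D$ is proved here. Some restriction is needed for the averaging argument: in symmetric Rock–Paper–Scissors the states with $p=q$ and $x=0$ are invariant under (1), and $\dot D=0$ on them. Theorem 1 applies to all these games.

## 6. Conclusion

In a typical constant-sum game, reinforcement learning discards unused actions at a power rate but finds the equilibrium mixture only at a logarithmic one. The size of the remaining error is asymptotically determined by the payoff matrix alone. Exact rates in games with resonant frequencies are left open.

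## References

Arnold, V. I. (1989) *Mathematical Methods of Classical Mechanics*, 2nd edition, Springer Verlag, New York

Beggs, A. W. (2002) 'On the Convergence of Reinforcement Learning', Discussion Paper 96, Department of Economics, University of Oxford. Published in *Journal of Economic Theory*, **122** (2005), 1–36. Numbering follows the discussion paper

Benaïm, M. (1999) 'Dynamics of Stochastic Approximation Algorithms', *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics **1709**, 1–68

Bochnak, J., Coste, M. and M.-F. Roy (1998) *Real Algebraic Geometry*, Springer Verlag, Berlin

Bohnenblust, H., Karlin, S. and L. Shapley (1950) 'Solutions of Discrete, Two-Person Games', in *Contributions to the Theory of Games I*, Princeton University Press, 51–72

Brandière, O. and M. Duflo (1996) 'Les Algorithmes Stochastiques Contournent-ils les Pièges?', *Annales de l'Institut Henri Poincaré*, **32**, 395–427

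Catanese, F., Hoşten, S., Khetan, A. and B. Sturmfels (2006) 'The Maximum Likelihood Degree', *American Journal of Mathematics*, **128**, 671–697

Erev, I. and A. Roth (1998) 'Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria', *American Economic Review*, **88**, 848–881

Fiegel, C., Ménard, P., Kozuno, T., Valko, M. and V. Perchet (2025) 'The Harder Path: Last Iterate Convergence for Uncoupled Learning in Zero-Sum Games with Bandit Feedback', *International Conference on Machine Learning*; arXiv:2604.16087

Hofbauer, J. (1996) 'Evolutionary Dynamics for Bimatrix Games: A Hamiltonian System?', *Journal of Mathematical Biology*, **34**, 675–688

Hopkins, E. and M. Posch (2005) 'Attainability of Boundary Points under Reinforcement Learning', *Games and Economic Behavior*, **53**, 110–125

Janson, S. (2006) 'Limit Theorems for Triangular Urn Schemes', *Probability Theory and Related Fields*, **134**, 417–452

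Laslier, J.-F., Topol, R. and B. Walliser (2001) 'A Behavioral Learning Process in Games', *Games and Economic Behavior*, **37**, 340–366

Pemantle, R. (1990) 'Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations', *Annals of Probability*, **18**, 698–712

Posch, M. (1997) 'Cycling in a Stochastic Learning Algorithm for Normal Form Games', *Journal of Evolutionary Economics*, **7**, 193–207

Roth, A. and I. Erev (1995) 'Learning in Extensive-Form Games: Experimental Data and Simple Dynamic Models in the Intermediate Term', *Games and Economic Behavior*, **8**, 164–212

## Appendix

The constant $C$ may change from line to line. $W$ without a subscript is the process of Lemma 1 for $f(z)=z$.

### Proof of Lemma 1

If $(i,j)$ is played at stage $n+1$, then $p$, $q$ and $x$ change by
$$\frac{\alpha_{ij}(\mathbf e_i-p)}{aN_n+\alpha_{ij}},\qquad\frac{\beta_{ij}(\mathbf e_j-q)}{bN_n+\beta_{ij}},\qquad\frac{\alpha_{ij}-a}{N_n+1}, \tag{A1}$$
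where $\mathbf e_i$ and $\mathbf e_j$ are unit vectors. Taylor's theorem gives
$$f(z(t_{n+1}))-f(z(t_n))=(t_{n+1}-t_n)\dot f(z(t_n))+\epsilon_{n+1}+O(n^{-2}),$$
where the $\epsilon_n$ are martingale differences with $|\epsilon_n|\le C/n$. So $f(z(t))-\int_{t_0}^t\dot f$ converges almost surely. Define $W_f(t)$ to be this expression minus its limit. Then, with a non-random bound on the error,
$$W_f(t)=-\sum_{m>n}\epsilon_m+O(1/n),\qquad t_n\le t<t_{n+1}. \tag{A2}$$
By Doob's inequality, the supremum of $|W_f|^2$ from stage $2^hn$ onwards has expectation at most $C/(2^hn)$ given $\mathcal F_n$. Multiplying by $2^{2h/3}$ and summing over $h\ge0$ proves the estimate. ∎

### Proof of Lemma 2

Let $X_{n+1}=(A_i(n+1)-A_i(n))/A_i(n)$. This is zero unless $i$ is played, and is at most $C/m$ on the $m$th occasion that $i$ is played. So $\sum X_n^2$ is bounded by a non-random constant.

It follows that $\sum\big(\ln(1+X_n)-X_n\big)$ converges, as does the $L^2$-bounded martingale $\sum\big(X_{n+1}-E(X_{n+1}|\mathcal F_n)\big)$. Finally,
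$$E(X_{n+1}|\mathcal F_n)=\frac{v+(Mq)_i}{aN_n},\qquad \frac1{N_n}=t_{n+1}-t_n+O(n^{-2}).$$
The argument for player 2 is the same. ∎

### Proof of Lemma 3

Let $V=D+w^{-1}\ln(v/a)+v^{-1}\ln(w/b)$. The added terms form a positive multiple of a relative entropy, so $V\ge D\ge0$. From (1) and (6),
$$-\dot V=\frac{x^2}{vwab}+\frac{p^*Mq}{wa}+\frac{-pMq^*}{vb}, \tag{A3}$$
and all three terms are non-negative.

Now $V$ is an affine combination of the functions $\ln(ap_i)=\ln A_i-t_n$ and $\ln(bq_j)=\ln B_j-t_n$. On the event in Lemma 2, therefore, $V-\int\dot V$ converges for every equilibrium. Hence (A3) has a finite integral and $V$ converges. Since $z-W$ is Lipschitz and $W\to0$, (A3) tends to zero. Thus $x\to0$, $g\to0$ and $V-D\to0$. ∎

### Proof of Lemma 4

Summation by parts in (A2) gives
$$Z_n=-\sum_{m>n}e^{-\mathrm i\omega_kt_m}\epsilon_m+O(1/n).$$

Suppose that $m$ is large, the state is near $z^*$, and a pair $(i,j)\in I\times J$ is played at stage $m$. By (A1), $m$ times the change in $\operatorname{Im}f$ is close to $\alpha_{ij}\phi_{ki}/(v\sqrt{2wp_i^*})$. Each such pair has probability bounded away from zero. The vector $\phi_k$ has entries of both signs, since it is orthogonal to a positive vector. So $E(|\epsilon_m|^2|\mathcal F_{m-1})\ge1/(Cm^2)$ while the state is in some ball about $z^*$.

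Let $\mathcal N$ be the ball of half the radius. If $z(t_n)\in\mathcal N$, then by (A1) the state stays in the larger ball for at least $n/C$ further stages.

Given such a history, with $n$ large, take two independent continuations. The difference between their sums $\sum_{m>n}e^{-\mathrm i\omega_kt_m}\epsilon_m$ has second absolute moment at least $1/(Cn)$. By Burkholder's inequality its fourth absolute moment is at most $C/n^2$. The Paley–Zygmund inequality yields $\kappa>0$ such that, for all small $\mu$, the last inequality in (8) has probability at least $3\kappa$. By Lemma 1 and Markov's inequality, $\mu$ can be chosen so that the other inequalities in (8) fail with probability at most $\kappa$. Neither constant depends on $\mathcal E$.

By Lévy's zero-one law there is a realisation in $\mathcal E$ along which $\Pr(\mathcal E|\mathcal F_n)\to1$. For large $n$, two independent continuations of its first $n$ stages both lie in $\mathcal E$ with probability at least $1-\kappa$. So with positive probability all the requirements hold together. ∎

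### Proof of Lemma 5

Suppose the lemma is false. Then for some non-random $\gamma>0$ and $t^*>0$, there is positive probability that the state converges to an equilibrium state $z_\infty$ with
$$|z(t)-z_\infty|\le e^{-\gamma t}\qquad(t\ge t^*). \tag{A4}$$
By Lemma 3, $z_\infty$ uses all the essential actions. Choose an equilibrium state $z^*$ which uses all of them and lies in the support of the distribution of $z_\infty$ on this event. By Condition E it has at least one frequency.

Let $L$ be the Jacobian of $F$ at $z^*$. Reduce $\gamma$ so that it is less than $1/3$ and less than the modulus of every non-zero real part of an eigenvalue of $L$. Since $\mathrm i\omega_1+\lambda_h\ne0$, (5) shows that a linear function of $u$ can be added to $\xi_1$ to give a linear functional $f$ of $z-z^*$ with $fL=\mathrm i\omega_1f$.

For small $\varepsilon>0$, let $\mathcal E$ be the event that (A4) holds and $|z_\infty-z^*|<\varepsilon$. Apply Lemma 4 with $\Phi(z)=z$, taking $n$ so large that $t_n\ge t^*$ and $e^{-\gamma t_n}<\varepsilon$. Constants below are independent of $\varepsilon$ and $n$. Put
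$$\delta(t)=(z(t)-z_\infty)-(z'(t)-z'_\infty),\qquad\|\delta\|=\sup_{t\ge t_n}e^{\gamma(t-t_n)}|\delta(t)|<\infty.$$
The realisations agree at $t_n$, so $\delta(t_n)=z'_\infty-z_\infty$.

The field $F$ vanishes at both limits. This has two consequences. First, $|L\delta(t_n)|\le C\varepsilon\|\delta\|$. Hence both $f\delta(t_n)$ and the stable spectral component of $\delta(t_n)$ are at most $C\varepsilon\|\delta\|$ in size. Second, $F(z)-F(z')=L\delta+R$, where
$$|R|\le C\big(\varepsilon|\delta|+|z'-z'_\infty|\,|z_\infty-z'_\infty|\big)\le C\varepsilon\|\delta\|e^{-\gamma(t-t_n)}.$$

The function $\bar\delta=\delta-(W-W')$ satisfies
$$\frac{d\bar\delta}{dt}=L\bar\delta+L(W-W')+R. \tag{A5}$$
Solve this forwards from $t_n$ on the stable subspace of $L$, and backwards from infinity on the complementary spectral subspace. On the latter the backward flow grows at most polynomially, while $\bar\delta$ decays exponentially, so there is no boundary term. Using (8), one obtains $\|\delta\|\le C(\varepsilon\|\delta\|+n^{-1/2})$. For small $\varepsilon$ it follows that $\|\delta\|\le Cn^{-1/2}$.

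Now apply $e^{-\mathrm i\omega_1t}f$ to (A5) and integrate. This gives
$$Z_n-Z_n'=e^{-\mathrm i\omega_1t_n}f\delta(t_n)+\int_{t_n}^\infty e^{-\mathrm i\omega_1t}fR\,dt=O(\varepsilon n^{-1/2}),$$
which contradicts (8) for small $\varepsilon$. ∎

### Proof of Theorem 1

By Lemma 3 it suffices to consider a realisation converging to an equilibrium state $z^*$. This state uses all the essential actions, so $r\ge1$. The argument is pathwise, and constants may depend on the realisation.

*Local estimates.* Near $z^*$,
$$\sum_{i\in I}p_i^*\ln\frac{p_i^*}{p_i}=(1+o(1))\sum_{i\in I}\frac{(p_i-p_i^*)^2}{2p_i^*}+\sum_{i\notin I}p_i,$$
and likewise for $q$. Hence
$$|p-p^*|^2+|q-q^*|^2+|u|=O(D),\qquad\sum_k|\xi_k|^2\le(1+o(1))D. \tag{A6}$$
Write $\pi=(p-p^*)M(q-q^*)+p^*Mq+pMq^*$. The part of the first term coming from $I\times J$ is exactly $P(\xi)$. Together with (1), this gives
$$\pi=P(\xi)+O(D^{3/2}+g)=O(D),\qquad\dot\xi_k=\mathrm i\omega_k\xi_k+O(D+|x|\sqrt D). \tag{A7}$$

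The function $g$ involves only actions which are not best replies at $z^*$. By Lemma 2 their probabilities decay exponentially in $t$. So $g=O(e^{-\gamma t})$ for some $\gamma\in(0,1/3)$.

From here on, functions are evaluated along the Lipschitz path $z(t)-W(t)$. For any function smooth near $z^*$, the value and time derivative on this path differ from $f(z(t))$ and $\dot f(z(t))$ by $O(e^{-t/3})$.

*Slow decay.* By (6), (A7) and $x\to0$,
$$dD/dt=o(|D|)+O(e^{-\gamma t}).$$
For large $t$, therefore, $De^{\gamma t/2}$ is increasing whenever it is at least 1. If it were eventually below 1, then (A6) and $\dot x=-x+O(D)$ would give exponential convergence of the state, which Lemma 5 excludes. So it is eventually at least 1, and $d\ln D/dt\to0$. Exponentially small errors are then negligible compared with every power of $D$.

The equation $\dot x=-x+O(D)$ now gives $x=O(D)$. By (7) and (A7), the difference $y=x-Q(\xi)$ satisfies $\dot y=-y+O(D^{3/2})$. Thus
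$$x=Q(\xi)+O(D^{3/2}),\qquad d\xi_k/dt=\mathrm i\omega_k\xi_k+O(D). \tag{A8}$$

*Averaging.* Put $\eta=\xi/\sqrt D$, which is bounded. Then
$$\frac{d\eta_k}{dt}=\mathrm i\omega_k\eta_k+o(1),\qquad\frac d{dt}\frac1D=\frac{Q(\eta)P(\eta)}{(vw)^2}+o(1).$$
Let $H(\eta)$ be the long-run mean of $Q^2/(vw)^2$ along the exact rotation starting from $\eta$. Along that rotation $QP=Q^2+Q\dot Q$, a trigonometric polynomial with fixed frequencies and bounded coefficients. So for each fixed $T$, as $t\to\infty$,
$$\frac1T\Big(\frac1{D(t+T)}-\frac1{D(t)}\Big)=H(\eta(t))+O(1/T)+o(1), \tag{A9}$$
where the constant in $O(1/T)$ is independent of $T$.

Along the rotation, $Q/(vw)$ is a sum of sinusoids. By (3) and (7), the $k$th has frequency $2\omega_k$ and root mean square $|\eta_k|^2/\sqrt{c_k}$. Minkowski's inequality and (A6) give
$$H(\eta)\le\Big(\sum_k|\eta_k|^2\Big)^2\Big/c_1\le(1+o(1))/c_1.$$
Sum (A9) over consecutive intervals and then let $T\to\infty$. This yields $\limsup1/(tD)\le1/c_1$, which is the first inequality, since $t_n/\ln n\to1$.

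Finally, (A3) gives
$$D\le V=(1+o(1))\int_t^\infty\frac{x^2}{(vw)^2}+O(e^{-\gamma t}).$$
If $\limsup t|x|<vw\sqrt{c_1}$, then $\limsup tD<c_1$, contradicting the first inequality. ∎

### Proof of Theorem 2

(a) Put $T_j(t)=\int_{t_0}^tq_j/a$. By Lemma 2, $\ln A_i-\sum_j\alpha_{ij}T_j$ converges for every $i$. For $i\in I$, $\ln A_i-t$ converges. For $j\notin J$, $q_j$ decays exponentially in $t$, so $T_j$ converges.

The matrix $(\alpha_{ij})_{I\times J}$ is invertible and sends $q^*/v$ to the vector of ones. Hence $T_j-tq_j^*/v$ converges for every $j$. For $h\notin I$ it follows that $\ln A_h-(1-\lambda_h)t$ converges, which is the claim. Player 2 is treated in the same way.

(b) Since $r=|I|-1=|J|-1$, the singular vectors span the orthogonal complements of $(\sqrt{p_i^*})$ and $(\sqrt{q_j^*})$. The expansion preceding (A6) therefore gives
$$D=(1+o(1))\sum_k|\xi_k|^2+O(|u|). \tag{A10}$$
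By (a), $u$ is exponentially small in $t$, so $\sum_k|\eta_k|^2\to1$. Sinusoids with distinct frequencies are orthogonal, so
$$H(\eta)=\sum_k\frac{|\eta_k|^4}{c_k}\ge\frac{\big(\sum_k|\eta_k|^2\big)^2}{\sum_kc_k}.$$
Now (A9) gives $\liminf1/(tD)\ge1/\sum_kc_k$. ∎

### Proof of Lemma 6

The following is Birkhoff's normal form (Arnold (1989), Appendix 7).

**Result B** *Suppose an analytic Hamiltonian system with $r$ degrees of freedom has a rest point with eigenvalues $\pm\mathrm i\omega_k$, where the $\omega_k$ satisfy Condition N. Then there are local analytic coordinates in which $\dot\zeta_k=\mathrm i\zeta_k\big(\omega_k+\sum_\ell\tau_{k\ell}|\zeta_\ell|^2\big)+O_4$, with $\tau_{k\ell}$ real.*

*Step 1.* Let $F_0$ be the system for $(p,q)$ on the face $u=0$ obtained by putting $x=0$ in the first two equations of (1). Fix $i_0\in I$ and $j_0\in J$. Use the coordinates $X_i=\ln(p_i/p_{i_0})$ and $Y_j=\ln(q_j/q_{j_0})$, for $i\ne i_0$ and $j\ne j_0$. Then $F_0$ is
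$$\dot X=\hat M\,\nabla_YD,\qquad\dot Y=-\hat M^{\top}\nabla_XD,\qquad \hat M_{ij}=M_{ij}-M_{i_0j}-M_{ij_0}+M_{i_0j_0}.$$
Its eigenvalues $\pm\mathrm i\omega_k$ are non-zero, so $\hat M$ is invertible and the system is Hamiltonian.

Apply Result B. The eigenvalues are simple, so the coordinates can be scaled to make $\zeta_k=\xi_k+O_2$. Extend them off the face by evaluating them at $p$ and $q$ conditioned on $I$ and $J$. This preserves $\zeta_k=\xi_k+O_2$.

*Step 2.* Put $y=x-Q(\zeta)$ and $s=(y,u)$. Then $(\zeta,s)$ is a coordinate system. Let $\mathcal I$ be the ideal of analytic functions generated by the components of $s$.

By (7), $\dot y=-y+O_3$ on the face. Off the face there are further terms, each containing a component of $u$. Also $\dot u_h=u_h(-\lambda_h+O_1)$. Thus $\dot s=Ss+O_2$, where $S$ is triangular with negative diagonal, and
$$\dot u_h\in\mathcal I,\qquad\dot y\in\mathcal I+O_3. \tag{A11}$$

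On the face, restoring $x$ multiplies $\dot p$ by $v/(v+x)$ and $\dot q$ by $w/(w-x)$. Since $x=Q+y$, it follows that, modulo $\mathcal I+O_4$,
$$\dot\zeta_k\equiv\mathrm i\zeta_k\Big(\omega_k+\sum_\ell\tau_{k\ell}|\zeta_\ell|^2\Big)-\omega_kQ(\zeta)\Big(\frac{\operatorname{Im}\zeta_k}w+\mathrm i\,\frac{\operatorname{Re}\zeta_k}v\Big). \tag{A12}$$
The linear terms omitted from (A12) involve only $u$.

*Step 3.* Consider the homogeneous polynomials of a given degree in $\mathcal I$. On this space, differentiation along the linearised system has eigenvalues with negative real parts. It therefore remains invertible after $\mathrm i\omega_k$ is subtracted. So the terms of $\dot\zeta_k$ in $\mathcal I$ of degrees one, two and three can be removed in turn, by adding to $\zeta_k$ polynomials in $\mathcal I$ of those degrees.

The linear correction involves only $u$. By (A11), each correction has its derivative in $\mathcal I+O_4$, so (A12) is unaffected. It now holds as an equation with remainder $O_4$.

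*Step 4.* A cubic monomial in $\zeta,\bar\zeta$ which does not rotate at frequency $\omega_k$ is removed from $\dot\zeta_k$ by adding a multiple of it to $\zeta_k$. By Condition N, the only monomial in the last term of (A12) that remains is $\zeta_k^2\bar\zeta_k$. Using $v+w=1$, its coefficient is
$$-\omega_k\cdot\frac{vw\,\omega_k}{2\mathrm i(1+2\mathrm i\omega_k)}\cdot\frac{\mathrm i}{2vw}=-\frac{\omega_k^2}{4(1+2\mathrm i\omega_k)}.$$
The real part is $-1/(2c_k)$. Absorbing the imaginary part in $\tau_{kk}$ gives (9). ∎

### Proof of Theorem 3

Work on the event of convergence. By Theorem 2(b) and (A8), $\limsup t|z-z^*|^2$ is at most a non-random constant. By (9), along the path $z-W$ the quantity $X=t|\zeta_k|^2$ satisfies
$$\frac{dX}{d\ln t}=X(1-X/c_k)+o(1).$$
So either $X\to0$ or $X\to c_k$. Call the mode *dormant* in the first case and *active* in the second. Since $|\xi_k|^2=|\zeta_k|^2+O(t^{-3/2})$, by (A10) it is enough to show that almost surely no mode is dormant.

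Suppose that, with positive probability, the dormant modes form a given non-empty set. Let $\Phi=(\zeta,s)$, extended smoothly to the whole state space. For each small $\varepsilon>0$ there is $t^*$ such that the following event $\mathcal E$ has positive probability: for all $t\ge t^*$,
$$|z-z^*|\le Ct^{-1/2},\qquad t|\zeta_k|^2\le\varepsilon^2\ \ (k\text{ dormant}),\qquad\big|t|\zeta_k|^2-c_k\big|\le\varepsilon\ \ (k\text{ active}). \tag{A13}$$
Apply Lemma 4 with $f=\zeta_{k_0}$ for a dormant $k_0$, taking $n$ large given $\varepsilon$. Constants below are independent of $\varepsilon$ and $n$.

For each of the two realisations, let $\Phi=(\zeta,s)$ now denote the Lipschitz path $\Phi(z(t))-W_\Phi(t)$, for $t\ge t_n$. This path is $O(t^{-1/2})$ and satisfies the last two bounds in (A13) with $2\varepsilon$ in place of $\varepsilon$. It solves (9) with an additional term $\mathrm i\omega_kW_{\zeta_k}+O(\nu/t)$ in the equation for $\zeta_k$, and $O(\nu)$ in that for $s$.

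Write $\delta$ for the difference between the two realisations. Then $\delta\Phi(t_n)=-\delta W_\Phi(t_n)=O(n^{-1/2})$. Define
$$\chi(t)=(t_n/t)^{1/4},\qquad K=\sup_{t\ge t_n}\frac{|\delta\Phi(t)|}{\chi(t)}<\infty,\qquad\Gamma=\varepsilon K+n^{-1/2}.$$
It will be shown that every component of $\delta\Phi$ is at most $C\Gamma\chi$. Note that the $O_4$ remainders in (9) are $O(t^{-2})$ on each path and differ between the paths by $O(t^{-3/2}|\delta\Phi|)$. For large $n$ one also has $t^{-1/2}\le\varepsilon$ and $\nu\le n^{-1/2}\chi$.

*Stable coordinates.* Here $\delta\dot s=S\,\delta s+O(\varepsilon|\delta\Phi|+\nu)$. Solving forwards gives $|\delta s|\le C\Gamma\chi$.

*Dormant modes.* Let $\sigma_k=\sum_{\ell\text{ active}}\tau_{k\ell}c_\ell$. On each path the bracket in (9) equals $\mathrm i(\omega_k+\sigma_k/t)+O(\varepsilon/t)$. It differs between the paths by $O(t^{-1/2}|\delta\Phi|)$, while $|\zeta_k|\le2\varepsilon t^{-1/2}$. Therefore
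$$\delta\dot\zeta_k=\mathrm i\Big(\omega_k+\frac{\sigma_k}t\Big)\delta\zeta_k+\mathrm i\omega_k\,\delta W_{\zeta_k}+O\Big(\frac{\varepsilon|\delta\Phi|+\nu}t\Big). \tag{A14}$$
Since $\delta\zeta_k\to0$, solving backwards from infinity gives $|\delta\zeta_k|\le C\Gamma\chi$.

*Active modes.* Write $\zeta_k=\rho_ke^{\mathrm i\theta_k}$, where $\rho_k$ is of exact order $t^{-1/2}$. Choose continuous arguments with $|\delta\theta_k(t_n)|\le Ct_n^{1/2}n^{-1/2}$. The radial equation gives
$$\delta\dot\rho_k=-\frac{\rho_k^2+\rho_k\rho_k'+\rho_k'^2}{2c_k}\,\delta\rho_k+O\Big(\frac{\varepsilon|\delta\Phi|}t+\nu\Big).$$
For small $\varepsilon$ the fraction multiplying $\delta\rho_k$ is at least $1/t$. Hence
$$|\delta\rho_k(t)|\le\frac Ct\Big(t_nn^{-1/2}+\int_{t_n}^t\big(\varepsilon K\chi(t')+t'\nu(t')\big)\,dt'\Big)\le C\Gamma\chi(t).$$
It is now known that $\delta(|\zeta_\ell|^2)=O(t^{-1/2}\Gamma\chi)$ for every mode $\ell$, dormant or active. The angular equation therefore gives
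$$\delta\dot\theta_k=O\big(t^{-1/2}\Gamma\chi+t^{-1}|\delta\Phi|+t^{1/2}\nu\big)=O\big(t^{-1/2}\Gamma\chi+t^{1/2}\nu\big).$$
Integrating, $|\delta\theta_k|\le C\Gamma t^{1/2}\chi$. So $|\delta\zeta_k|\le C\Gamma\chi$ for active modes too.

These bounds give $K\le C(\varepsilon K+n^{-1/2})$, and so $K\le Cn^{-1/2}$ for small $\varepsilon$.

Now take $k=k_0$ in (A14), multiply by $e^{-\mathrm i\omega_kt}(t/t_n)^{-\mathrm i\sigma_k}$ and integrate over $[t_n,\infty)$. Since $\delta\zeta_k(t_n)=-\delta W_f(t_n)$,
$$e^{-\mathrm i\omega_kt_n}\delta W_f(t_n)-\mathrm i\omega_k\int_{t_n}^\infty e^{-\mathrm i\omega_kt}(t/t_n)^{-\mathrm i\sigma_k}\,\delta W_f(t)\,dt=O(\varepsilon n^{-1/2}).$$
The factor $(t/t_n)^{-\mathrm i\sigma_k}$ differs from 1 by at most $C(t-t_n)/t_n$. Dropping it changes the left side by $O(n^{-1/2}/t_n)$ and turns it into $Z_n-Z_n'$. Thus $|Z_n-Z_n'|\le C\varepsilon n^{-1/2}$, which contradicts (8) for small $\varepsilon$. ∎

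### Proof of Corollary to Theorem 3

By Azuma's inequality and the Borel–Cantelli lemma, the empirical frequencies differ from the averages of the choice probabilities by $O(n^{-1/3})$. The average of $\xi_k$ over the first $n$ stages is $n^{-1}\int_{t_0}^{t_n}e^t\xi_k\,dt$. By (A8) and integration by parts, this equals
$$\frac{\xi_k(n)}{1+\mathrm i\omega_k}+O(1/t_n).$$
By Theorem 2(a), the empirical frequencies of actions outside the supports are bounded by a negative power of $n$. So (A10) and (10) give (11).

By (A8), $tx=Q(\sqrt t\,\xi)+o(1)$. By (10), $\sqrt t\,\xi$ approaches the torus on which the $k$th coordinate has modulus $\sqrt{c_k}$. Its limit set is closed and, by (A8), invariant under the rotation. If the frequencies are rationally independent, Kronecker's theorem shows that the limit set is the whole torus. The extreme values of $Q$ there are $\pm vw\sum_k\sqrt{2c_k}$, which proves (12). ∎

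### Proof of Theorem 4

Condition G implies Condition N and rational independence of the frequencies. For the first assertion it therefore suffices to show that play converges to the equilibrium.

*Reduction.* By Lemma 3 and Result A, $x\to0$, $u\to0$ and $D$ is bounded. Any limit of time-translates of $z-W$ solves (1) with $x\equiv0$, and hence has $\pi\equiv0$. So every limit point of play belongs to the set $\mathcal Z$ of points in the relative interior of the face whose $F_0$-orbit has $\pi\equiv0$. It must be shown that $\mathcal Z$ contains only the equilibrium. By Result A, this is the only interior rest point of $F_0$.

*Case (i).* Here $\pi$ is a non-zero multiple of $\operatorname{Re}\xi_1\operatorname{Im}\xi_1$. Orbits are analytic, so an orbit in $\mathcal Z$ has $p\equiv p^*$ or $q\equiv q^*$. By (1), either implies the other.

*Case (ii).* The equilibrium is isolated in $\mathcal Z$. Otherwise, rescaling orbits that start near it would give a non-zero solution of $\dot\xi_k=\mathrm i\omega_k\xi_k$ with $P\equiv0$. This is impossible when the frequencies are distinct.

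Let $\mathcal Z'$ be the rest of $\mathcal Z$, and suppose it is non-empty. It is invariant and closed in the interior of the face. It is also semi-algebraic: $\mathcal Z$ is the zero set of $\pi$ and its successive derivatives along the polynomial field $F_0$, and finitely many of these suffice by Hilbert's basis theorem. The function $D$ is conserved by $F_0$ and tends to infinity at the boundary of the face. So it attains its minimum over $\mathcal Z'$ along a whole orbit, and hence at infinitely many points.

A semi-algebraic set is a finite disjoint union of submanifolds, each the image of an open cube under a diffeomorphism that is analytic and semi-algebraic (Bochnak, Coste and Roy (1998), Proposition 2.9.10). The restriction of $D$ to one such piece of $\mathcal Z'$ has infinitely many critical points. These form a semi-algebraic set, because the gradient of $D$ is rational. By the same proposition that set contains a non-constant analytic arc whose coordinates are algebraic functions. Along this arc $D$ is constant.

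The last step uses logarithmic differentials, as in the study of likelihood equations by Catanese et al. (2006). The coordinates of the arc extend to meromorphic functions on a compact connected Riemann surface. On that surface
$$\sum_{i\in I}vp_i^*\frac{dp_i}{p_i}+\sum_{j\in J}wq_j^*\frac{dq_j}{q_j}=0,$$
since this holds along the arc. The residue at any point is a combination of the $vp_i^*$ and $wq_j^*$ whose integer coefficients are the orders of the $p_i$ and $q_j$ there. By Condition G all these orders are zero. The coordinates thus have no poles and are constant, a contradiction. So $\mathcal Z'$ is empty.

*Scope of Condition G.* A 2×2 game with a unique, mixed equilibrium has $r=1$.

In general, the games with a unique equilibrium form a dense semi-algebraic set, so its complement has measure zero. Fix supports of size $r+1\ge3$. The block $(\alpha_{ij})_{I\times J}$ is a smooth function of $v$, $p^*$, $q^*$, the frequencies and the two orthonormal frames $(\phi_k)$ and $(\psi_k)$. These parameters range over a manifold of dimension
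$$1+3r+r(r-1)=(r+1)^2,$$
which equals the number of entries in the block. Each non-trivial rational relation in either list of Condition G defines a null set of parameters. There are countably many such relations, and a smooth map between manifolds of equal dimension sends null sets to null sets. Taking the union over the finitely many supports completes the proof. ∎
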